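# An almost linear-time method for the Beckmann and stable dynamics models on directed networks without large clique minors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Beckmann model, the stable dynamics model and their mixtures on a directed network whose underlying graph has no $K_h$ minor. Let $N$ be the total number of nodes, links and origin–destination pairs. For polynomially bounded data we give a randomized method that finds an $\varepsilon$-equilibrium in time $N^{1+o(1)}(h/\varepsilon)^{O(1)}$. The bound contains neither the number of origins nor any constant of the cost functions. The method uses no drawing or decomposition of the network. It returns link loads sufficient to carry the whole demand, and link times certifying that these loads are optimal up to a factor $1+\varepsilon$. Route flows remain implicit. The same bound follows for approximate minimum-cost and concurrent multicommodity flow. The exponent of $h/\varepsilon$ is large, so the result is a theoretical one.

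## 1. Introduction

The paper [1] compares three numerical methods for the Beckmann model [2] and the stable dynamics model [3]. Two of them have complexity bounds proportional to $Sn$, where $S$ is the number of origins and $n$ is the number of nodes. The third samples one origin per iteration, but its bound contains a constant that may itself be of order $n$. The authors of [1] expect the almost planar structure of real networks to permit faster computations, and leave this for later work. The natural goal is a running time close to the size of the input, with no such hidden constants.

Later work on multicommodity flow has kept this product. On a directed network with $m$ links, $(1+\varepsilon)$-approximate flows can be found in time $\tilde O(mn/\varepsilon^2)$ [4], or in time $km^{1+o(1)}/\varepsilon$ for $k$ commodities [5]. For maximum multicommodity flow in planar and similar networks, [6] gives $\tilde O(km/\varepsilon^2)$. The product is avoided in [7], but only for undirected networks and constant approximation factors.

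We remove it for directed networks at accuracy $1+\varepsilon$. The price is a factor polynomial in the size of the largest clique minor, which is our measure of how far the network is from planar. The result is stated in Section 2.

Fast shortest paths alone do not suffice. Shortest routes merge, so an all-or-nothing assignment may overload a link by a factor of order $n$. We replace it by an assignment that is almost as cheap and overloads links only by a factor $(h\varepsilon^{-1}\log N)^{O(1)}$.

In Section 3 we cover all short routes by subnetworks of small overlap. Separators made of paths are due to Thorup [8] for planar digraphs and to Abraham and Gavoille [9] for undirected minor-free graphs. The recent paper [10] computes path decompositions of minor-free graphs in near-linear time, with applications to distance oracles and directed reachability. We claim no priority for fast path separators as such. We need a directed, length-bounded version with polynomial dependence on $h$, and prove it directly by repeated compression. Each compression step adapts the clique-growing argument of [11, 12].

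In Section 4 we show that a few single-commodity flows must contain many intersecting routes, and we use the intersections to switch vehicles between routes. This combines the cut-matching game [13] with the principle that sparse intersections force a clique minor [14, 15].

In Section 5 we deliver the vehicles to their own destinations through random intermediate nodes, as in [16]. The main point is a potential that counts how many origin–destination pairs can use each node.

In Section 6 we finish with multiplicative weights [17]. Passing from accurate cost and crude congestion to an accurate flow is a known device; see [18]. Section 7 compares the bounds. Two auxiliary lemmas are proved in the Appendix.

## 2. Equilibrium in the Beckmann model and in the stable dynamics model

We follow the notation of [1]. The network is a digraph $\Gamma=(V,E)$, possibly with parallel links. Each pair $w\in W$ has two distinct ends and a demand $d_w$. The set of route flows satisfying the demands is $X$, and the link flows of $x\in X$ are $\Theta x$.

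Link $e$ has a flow bound $u_e$ and a nondecreasing cost $\tau_e$ on $[0,u_e)$. Put $\sigma_e(y)=\int_0^y\tau_e$ for $y\le u_e$, and $\sigma_e(y)=\infty$ for $y>u_e$. Equilibrium flows solve

$$\Psi(f)=\sum_{e}\sigma_e(f_e)\to\min_{f=\Theta x,\ x\in X}. \tag{1}$$

For a stable dynamics link, $\tau_e\equiv\bar t_e$ and $u_e=\bar f_e$. For a Beckmann link one can take $u_e=\sum_w d_w$. Let $\Psi_*$ be the optimal value, and let $T_w(t)$ be the shortest travel time of pair $w$ under link times $t$. The dual function is

$$\Upsilon(t)=-\sum_w d_wT_w(t)+\sum_e\sigma_e^*(t_e),\qquad \sigma_e^*(t_e)=\sup_{0\le y\le u_e}\{t_ey-\sigma_e(y)\}.$$

Weak duality gives $-\Upsilon(t)\le\Psi_*$. We say that a vector $g$ *carries* given demands if some route flow satisfying them has link flows at most $g$.

Put $N=|V|+|E|+|W|$. We assume that, for some constant $c_0$,

$$d_w,\ u_e,\ \tau_e(y)\in[N^{-c_0},N^{c_0}]\qquad\text{for }0\le y\le(1-N^{-2})u_e. \tag{2}$$

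This permits the vertical asymptotes considered in [1]. Time means arithmetic operations, and evaluating $\tau_e$ counts as one operation.

**Theorem 1.** *Suppose that (2) holds, that $1/N\le\varepsilon\le1$, and that the underlying undirected graph of $\Gamma$ has no $K_h$ minor for a given $h\le N$. There is a randomized algorithm running in time*

$$N^{1+o(1)}(h/\varepsilon)^{O(1)}$$

*that, with high probability, either correctly reports that (1) is infeasible, or returns loads $f$ carrying all the demands and times $t\ge0$ such that*

$$\Psi\Big(\frac f{1+\varepsilon}\Big)+\Upsilon(t)\le0. \tag{3}$$

*The exponent of $h/\varepsilon$ is an absolute constant.*

**Remark 1.** With $\hat f=f/(1+\varepsilon)$, inequality (3) reads

$$\Big[\langle t,f\rangle-\sum_w d_wT_w(t)\Big]+\sum_e\big[\sigma_e(\hat f_e)+\sigma_e^*(t_e)-t_e\hat f_e\big]\le\varepsilon\langle t,\hat f\rangle .$$

All the brackets are nonnegative. The first measures the violation of Wardrop's principle, and the others measure the violation of the link cost laws.

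**Corollary.** *Under the assumptions of Theorem 1, the following can be computed with high probability within the same time bound.*

1. *For BPR costs of a fixed degree $p$: loads $f$ carrying the demands and times $t$, with $\Psi_*\le\Psi(f)\le-(1+\varepsilon)^{p+1}\Upsilon(t)\le(1+\varepsilon)^{p+1}\Psi_*$.*
2. *For a feasible stable dynamics model, that is, minimum-cost multicommodity flow: loads $f\le(1+\varepsilon)\bar f$ carrying the demands, with $\langle\bar t,f\rangle\le(1+\varepsilon)\Psi_*$.*
3. *A $(1+\varepsilon)$-approximation of the maximum concurrent flow value.*

The first two items follow from (3) and weak duality. The third follows by binary search on a common multiplier of the demands.

**Remark 2.** Suppose a network is drawn with $g$ overpasses, and $a$ further nodes are attached to it arbitrarily. The drawn part has genus at most $g$, so one can take $h=O(1+\sqrt g+a)$. For $g+a=N^{o(1)}$ and $1/\varepsilon=N^{o(1)}$, the time is $N^{1+o(1)}$.

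We use the following conventions in the proof.

- A quantity is *moderate* if it is at most $(h\varepsilon^{-1}\log N)^{O(1)}$.
- The size of a subproblem is its number of vertices, links and pairs. An algorithm is *fast* if its time is this size times $N^{o(1)}$ times a moderate factor.
- All numerical inputs of the lemmas are polynomially bounded in $N$. In Sections 3–5, link lengths $\ell$ are positive integers. We assume that $N$ exceeds a suitable constant.
- The randomized lemmas hold with probability $1-N^{-c}$, for any desired constant $c$. They are used polynomially many times.

Every network we construct is a subgraph of $\Gamma$, up to parallel links, and so has no $K_h$ minor. The only exception is the extra source and sink used in single-commodity flow computations.

## 3. The compression method for covering short routes

Fix $D>0$. A *leg* is a directed path of length at most $D$, possibly a single vertex. A *chain* is a sequence of legs in which consecutive legs share an end; the directions of the legs are ignored. For $Z\subseteq Y\subseteq V$, the ball $B_Y(Z,j)$ consists of the vertices joined to $Z$ by a chain of at most $j$ legs in $\Gamma[Y]$.

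The *volume* of a vertex set is its size plus the sum of its degrees. Two truncated runs of Dijkstra's algorithm increase the radius of a ball by one, in time near-linear in the new volume.

**Lemma 1.** *In a $K_h$-minor-free digraph with $n$ vertices and $m$ links one can find, for any integer $L\ge1$, a family of $O(h^2L\log N)$ disjoint legs with the following property. After their vertices are deleted, every ball of radius $L$ around a vertex has at most $n/2$ vertices. The algorithm is deterministic and takes time $\tilde O(h^2L^2(n+m))$.*

**Proof.** Call a family of disjoint legs *blocking* if it has the stated property. The family of all single vertices is blocking. Put $R=4L$ and $\rho=JR$, where $J=O(\log N)$ is specified below. We show how to replace a blocking family of $s\ge180h^2\rho$ legs by one of at most $0.9s$ legs. Repeating this $O(\log N)$ times proves the lemma.

*The state.* Call the given legs *bars* and all other vertices *free*. We maintain a partition of the vertices into a working part $U$, a retired part $A$, a cut part $C$, and branch sets $K_1,\dots,K_q$. No bar is split between these sets. Bars in $U$ are *active*. The branch sets are connected and pairwise adjacent in the underlying graph, so $q<h$. Initially all vertices are in $U$.

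*Testing a seed.* A seed $Z$ is an active bar or a branch set. Put $Z^0=Z$. To obtain $Z^{i+1}$, add to $Z^i$ every leg that has one end in $Z^i$, all its other vertices in $U$, and only free inner vertices. Then add every bar that has been touched.

Take the first $j\ge0$ for which $Z^{(j+1)R}$ has at most $1.1$ times as many active bars as $Z^{jR}$, and at most twice its volume. At each earlier index, one of two polynomially bounded integers grows by a factor above $1.1$ or leaves zero. Hence $j+1\le J$ for a suitable $J=O(\log N)$.

The seed is *heavy* if $Z^{jR}$ contains more than $s/2$ active bars. To *retire* a seed that is not heavy, move $Z^{jR}$ to $A$ and the other active bars of $Z^{(j+1)R}$ to $C$.

*The loop.* While more than $3s/4$ bars are active, do the following.

1. Test an active bar $Z$. If it is not heavy, retire it.
2. Otherwise test the branch sets. If one of them is not heavy, retire it.
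3. Otherwise create a new branch set.

In case 3, each $K_i^{\rho}$ shares an active bar with $Z^{\rho}$. So in the graph with active bars contracted, $Z$ is joined to each $K_i$ through $U$ by at most $2\rho$ legs with free inner vertices. Omit the last vertex of each such connection. Take also connections of at most $\rho$ legs from $Z$ to $b=\lfloor s/(180h\rho)\rfloor\ge h$ active bars in $Z^\rho$.

Starting from $Z$, add these connections one at a time. Of each, keep only the part after its last visit to the set already built. Erase its loops by always jumping to the last occurrence of the current node. Each leg then contributes at most one subpath, so a connection adds at most $2\rho$ bars and $2\rho$ disjoint legs of free vertices.

The new branch set is connected, is adjacent to all the others, and contains at least $b$ bars. It is a disjoint union of at most $1+4\rho(b+h)\le9\rho b$ legs.

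*Sizes.* At the end, the branch sets together consist of at most $9h\rho b\le s/20$ legs. The part $C$ contains at most $s/10$ bars, by the choice of $j$. At most $3s/4$ bars are active. At most $3s/4$ bars are retired, because fewer than $s/4$ were inactive before the last step, and that step retired at most $s/2$ active ones.

*Separation.* The following holds throughout:

$$\text{no chain of at most }R\text{ legs in }\Gamma[U\cup A]\text{ joins an active bar to }A. \tag{4}$$

Creating a branch set only removes vertices from $U\cup A$. Suppose a retirement creates a violating chain. End the chain at its first vertex in the new $A$, and start it at the last preceding vertex of an active bar. Its other vertices are then free vertices of $U$. If it ends in the old $A$, it already violated (4). If it ends in $Z^{jR}$, its initial bar belongs to $Z^{(j+1)R}$ and is no longer active. Both cases are impossible.

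*The new family.* Put $Y=U\cup A$. By (4), the balls of radius $2L$ in $\Gamma[Y]$ around all the active bars and around all the retired bars are disjoint. One of the two has at most $n/2$ vertices; release that group of bars.

The new family consists of the other group, the bars in $C$, and the legs of the branch sets. It has at most $0.75s+0.1s+0.05s=0.9s$ members. Consider a ball of radius $L$ after its deletion. If the ball meets a released bar, it lies inside the small ball just chosen. Otherwise it meets no bar and lies inside a ball for the old blocking family. So the new family is blocking.

*Time.* At most $s/b=O(h\rho)$ branch sets are created. Hence cases 2 and 3 occur $O(h\rho)$ times, each at cost $\tilde O(h\rho(n+m))$. In case 1 the cost is $\tilde O(\rho)$ times the retired volume. □

**Lemma 2.** *Let $\eta\le D$ be positive integers with $D/\eta$ moderate. A fast algorithm constructs sets $V_\omega$, centres $o_\omega$, and labels*

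$$\alpha_\omega(v)\ge\operatorname{dist}(v,o_\omega),\qquad \beta_\omega(v)\ge\operatorname{dist}(o_\omega,v),$$

*infinite outside $V_\omega$, with the following properties.*

*(a) Each vertex belongs to at most $\Lambda$ sets, where $\Lambda$ is polynomial in $h$, $D/\eta$ and $\log N$.*

*(b) Every directed walk $P$ of length at most $D$, from $s$ to $t$, lies in some $V_\omega$ with $\alpha_\omega(s)+\beta_\omega(t)\le\ell(P)+3\eta$.*

**Proof.** We process vertex sets $Y$ recursively, starting with $V$. Apply Lemma 1 to $\Gamma[Y]$ with a sufficiently large $L=O(\log^2N)$. Split each resulting leg into at most $D/\eta+1$ vertex-disjoint subpaths of length at most $\eta$. For each subpath $Q$, Lemma 8 in the Appendix gives sets and labels satisfying (b) for the walks in $\Gamma[Y]$ that meet $Q$.

Let $Y'$ be $Y$ without the legs. We use the standard carving of balls with random radii. Put $d=\lceil\log_2N\rceil+1$ and $p=1/(12d)$. While $Y'$ is nonempty, choose $z\in Y'$ and draw $j\ge0$ with probability $p(1-p)^j$. Declare $B_{Y'}(z,j+1)$ a child of $Y$, and remove $B_{Y'}(z,j)$ from $Y'$.

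With high probability $j+1\le L$ always holds. Then each child has at most $|Y|/2$ vertices, and the depth is at most $d$.

Consider a walk of length at most $D$ that avoids the legs. When a removed ball first meets it, the walk is still wholly in $Y'$. All its vertices are within one leg of the meeting point, so it lies in the corresponding child. Induction gives (b).

Fix a vertex $v$. Call each child containing $v$ a *trial*, and call the trial *extra* if $v$ is not removed. Conditional on the past, a trial is extra with probability at most $p$. Each set has at most one non-extra trial among its children. Thus by the time $k\ge1$ extra trials have occurred, there have been at most $d(k+1)\le2dk$ trials. The probability of this event is at most

$$\binom{2dk}{k}p^k\le2^{-k}.$$

So, with high probability, each vertex lies in $O(\log^2N)$ recursive sets. Together with Lemmas 1 and 8, this gives (a) and the time bound. □

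## 4. The switching method for two groups of vehicles

A *token* is a unit of flow placed at a vertex. Several tokens may share a vertex. We use two known results.

*Minimum-cost flow* [19, 20]. With polynomially bounded integer data, an optimal integer flow and optimal integer node potentials can be found in almost linear time.

*The cut-matching game* [13]. Let $k$ be even. In each round a randomized strategy names a bisection of $\{1,\dots,k\}$, in time $\tilde O(k)$, and receives an arbitrary perfect matching across it. Consider the walk that in each round stays put or follows that round's matching, with equal probabilities. After $O(\log^2k)$ rounds, with high probability, this walk goes from any $i$ to any $j$ with probability at least $1/(2k)$.

Multiplication by doubly stochastic matrices preserves the last bound. By repeating the game we may therefore take $r-1=\log^{O(1)}N$ rounds, with success probability high in terms of $N$.

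**Lemma 3.** *Let a network of size $m$ have lengths $\ell$ and capacities $c$. Let $A$ and $B$ be lists of $k\ge m$ tokens each, with $k$ even. Let $D_0\le M\eta$, where $D_0$, $\eta$ and $M$ are positive integers and $M$ is moderate, and let $\kappa\ge1$ be moderate.*

*There is $\gamma>0$, depending only on $h$, $M$ and $N$, with $1/\gamma$ moderate, for which the following holds. A fast algorithm, on size $k$, returns sublists $A'\subseteq A$ and $B'\subseteq B$ of equal size at least $\gamma k$, and one of two objects.*

**Cut.** *An integer vector $z\ge0$ with $\langle c,z\rangle\le2kD_0/\kappa$ and $\operatorname{dist}_{\ell+z}(a,b)\ge D_0$ for all $(a,b)\in A'\times B'$.*

**Switch.** *A data structure for which some pairs in $A'\times B'$ are called bad. The expected number of bad pairs is at most $\gamma^4k^2/32$. It supports two fast operations.*

- *Given a matching between $A'$ and $B'$, it accepts some of its pairs, including all those that are not bad.*
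- *Given demands $\lambda_{ab}\in[0,1]$ on accepted pairs, with sum $\Omega$, it returns $g$ carrying them. Here $g\le\kappa_1c$ for a moderate $\kappa_1$, and $\langle\ell,g\rangle\le(D_0+7\eta)\Omega$.*

**Proof.** Put

$$\chi=r(M+1),\qquad \iota=\frac1{16h^4r^2\chi^2},\qquad \gamma=\frac\iota4,\qquad \zeta=\frac{\iota\gamma^4}{64}.$$

*Step 1: one matching.* Given equally large sublists of $A$ and $B$, send flow from the first to the second. Use each token at most once, and give link $e$ capacity $\lfloor\kappa c_e\rfloor$. Maximize $D_0$ times the amount sent, minus its cost under $\ell$.

The dual problem minimizes, over potentials $\pi:V\to[0,D_0]$,

$$\sum_e\lfloor\kappa c_e\rfloor z_e+\sum_a\pi(a)+\sum_b(D_0-\pi(b)),\qquad z_{(i,j)}=(\pi(j)-\pi(i)-\ell_{(i,j)})_+ .$$

Its value is at most $kD_0$, and $z_e\le D_0$. Hence $\kappa\langle c,z\rangle\le(k+m)D_0\le2kD_0$.

By complementary slackness, unmatched tokens have $\pi(a)=0$ and $\pi(b)=D_0$. They are therefore at distance at least $D_0$ under $\ell+z$. If at least $\gamma k$ tokens on each side are unmatched, return this cut.

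Otherwise, note that $\pi$ increases by at least $\ell_e$ along each used link, so the flow is acyclic. Lemma 9 gives an implicit decomposition into unit paths, and the matching they define. Complete the matching arbitrarily, and call the added pairs *fictitious paths*.

*Step 2: many paths intersect.* First apply Step 1 to the full lists. Number the tokens so that the resulting path $P_i$ joins $a_i$ to $b_i$. Then play the cut-matching game. For a bisection $(J,\bar J)$, apply Step 1 to $\{a_i:i\in J\}$ and $\{b_j:j\in\bar J\}$. Suppose no cut is returned. We then have $r$ flows and fewer than $r\gamma k$ fictitious paths.

Let $I$ be the number of ordered pairs of real paths sharing a vertex, equal paths included. We claim that

$$I\ge\iota\chi^2k^2. \tag{5}$$

Given $i$ and $j$, condition the walk of the game on going from $i$ to $j$. Its *trace* consists of the paths $P_l$ for all visited indices $l$, and the paths of the matching edges it follows. A trace without fictitious paths is connected.

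For independent uniform $i$ and $j$, this conditioned walk has density at most 2 relative to the unconditioned walk with uniform start. The latter is uniform at every time. Hence any given path belongs to the trace with probability at most $2r/k$. So a trace contains a fictitious path with probability at most $2r^2\gamma$. The real paths of two independent traces intersect with probability at most $4r^2I/k^2$.

Now use the almost-embedding argument of [15]. Subdivide every edge of $K_h$ twice. Map the vertices of the resulting graph to independent uniform indices, and choose a trace for each of its fewer than $2h^2$ edges. Non-adjacent edges receive independent traces. If (5) fails, the probability of a fictitious path, or of an intersection for two non-adjacent edges, is at most

$$2h^2\cdot2r^2\gamma+2h^4\cdot4r^2I/k^2<\tfrac1{16}+\tfrac12<1 .$$

Take an outcome in which neither occurs. For each original vertex of $K_h$, the traces of its incident edges form a connected set, and these $h$ sets are disjoint. The trace of each middle edge joins two of them and avoids all the other sets and middle traces. This gives a $K_h$ minor, which proves (5).

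*Step 3: the switch.* For a path $P$ in one of the flows, its $j$-th *segment* consists of its vertices with $j\eta\le\pi<(j+1)\eta$, where $\pi$ is the potential of that flow. A segment is a subpath of length less than $\eta$. The part of $P$ with $\pi<(j+1)\eta$ has length at most $(j+1)\eta$. The part with $\pi\ge j\eta$ has length at most $D_0-j\eta$.

A *class* consists of the $j$-th segments of one flow. Pad with empty segments so that there are $\chi$ classes of $k$ segments each.

Fix a class $\mathcal P$. A segment $Q$, of any class, *links* $(a,b)$ if it meets the $\mathcal P$-segment of the path leaving $a$ and, at the same vertex or later, the $\mathcal P$-segment of the path entering $b$. In this case there is a walk from $a$ to $b$ along the initial part of the first path, then $Q$, then the final part of the second path. Let $\phi_{ab}$ be the fraction of all $\chi k$ segments that link $(a,b)$. Call the pair bad if $\phi_{ab}<\zeta$.

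Choose $Q$ and $\mathcal P$ uniformly, and let $n(Q,\mathcal P)\le k$ count the segments of $\mathcal P$ that meet $Q$. By (5) its mean is at least $\iota k$. So $n(Q,\mathcal P)\ge\iota k/2$ with probability at least $\iota/2$. Repeat the choice until this happens.

Order these segments by their first contact along $Q$. Let $A'$ be the initial tokens of the paths of the first $\lceil n(Q,\mathcal P)/2\rceil$ segments. Let $B'$ be the final tokens of the paths of the same number of last segments. Both lists have size at least $\gamma k$, and $Q$ links every pair in $A'\times B'$.

For any fixed class, a uniform segment links at most $\zeta k^2$ bad pairs on average. Our conditioning raises this bound by at most $2/\iota$, which gives $\gamma^4k^2/32$. This is the usual dependent random choice argument.

*Step 4: accepting and loading.* Lemma 9 supports two fast queries.

- Given $Q$, label its vertices by position. Compute the least and greatest label on each segment of $\mathcal P$. This determines which pairs of a given matching $Q$ links.
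- Given $(a,b)$, colour its two segments red and blue. A three-state automaton run along all segments finds those on which a red vertex precedes or equals a blue one. These are the segments linking $(a,b)$.

Given a matching, sample $O(\zeta^{-2}\log N)$ segments to obtain estimates with $|\hat\phi_{ab}-\phi_{ab}|\le\zeta/4$ for all its pairs. Accept the pairs with $\hat\phi_{ab}\ge3\zeta/4$. These include all pairs that are not bad. For accepted pairs, $\hat\phi_{ab}/\phi_{ab}\in[1/2,3/2]$.

Given the demands $\lambda_{ab}$, split each equally among its linking segments. This defines a route flow. The amount sent through $Q$ is at most $\frac{3\Omega}{2\chi k}E_Q$, where

$$E_Q=\sum_{(a,b)}\frac{\lambda_{ab}}\Omega\cdot\frac{\mathbf 1[Q\text{ links }(a,b)]}{\hat\phi_{ab}},\qquad \sum_QE_Q\le2\chi k .$$

Each $E_Q$ is the mean of a variable with values in $[0,2/\zeta]$. Sampling $O(\zeta^{-2}\log N)$ pairs in proportion to $\lambda_{ab}$ gives estimates with $|\hat E_Q-E_Q|\le1$ for all $Q$.

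Put the load $\frac{3\Omega}{2\chi k}(\hat E_Q+1)$ on all of $Q$. These loads sum to at most $6\Omega$, and each is at most $5/(\zeta\chi)$. Also put $\lambda_{ab}$ on the initial part of the path leaving $a$ and on the final part of the path entering $b$. Lemma 9 computes the total $g$.

By construction $g$ carries the demands. Its cost is at most $(D_0+\eta)\Omega+6\eta\Omega$. Each flow is at most $\kappa c$, so $g\le(2+5/\zeta)\kappa c$. □

## 5. Loading the network at a given route length

In this section all pairs $(s_i,t_i)$ have demand 1. A vertex $v$ is a *$D$-hub* for pair $i$ if $\operatorname{dist}(s_i,v)+\operatorname{dist}(v,t_i)\le D$.

**Lemma 4.** *Let a network with lengths $\ell$ and capacities $c$ have $p$ pairs. Let $\eta\le D$ be positive integers, and let $D/\eta$, $1/\delta$ and $1/\nu$ be moderate. A fast algorithm returns an integer vector $z\ge0$, a set of routed pairs, and a vector $g$ carrying them, such that:*

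1. *$\langle c,z\rangle\le\nu pD$;*
2. *$g\le Kc$ for a moderate $K$, and $\langle\ell,g\rangle$ is at most $D+26\eta$ times the number of routed pairs;*
3. *under $\ell+z$, each vertex is a $D$-hub for at most $\delta p$ unrouted pairs.*

**Proof.** We maintain the current lengths $\ell+z$, the set $I$ of unrouted pairs, and a set $U$ of candidate vertices. Initially $U$ contains all vertices. Each round proceeds as follows.

*Finding a rectangle.* Apply Lemma 2 to the current lengths. A *type* $\theta$ consists of two members $\omega,\omega'$ of the cover and four nonnegative multiples $a_1,\dots,a_4$ of $\eta$ with sum at most $D+10\eta$. Put

$$I_\theta=\{i\in I:\alpha_\omega(s_i)\le a_1,\ \beta_{\omega'}(t_i)\le a_4\},\qquad U_\theta=\{v\in U:\beta_\omega(v)\le a_2,\ \alpha_{\omega'}(v)\le a_3\}.$$

Each pair and each vertex belongs to at most $\Lambda_1=\Lambda^2(D/\eta+11)^4$ types. If $v\in U$ is a $D$-hub for $i\in I$, then $(i,v)\in I_\theta\times U_\theta$ for some $\theta$. To see this, apply Lemma 2(b) to both halves of the walk and round the four labels up.

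Call $\theta$ *large* if $|I_\theta|>\delta p/\Lambda_1$. A candidate in no large type is a $D$-hub for at most $\delta p$ unrouted pairs, now and later. Remove all such vertices from $U$. If $U$ becomes empty, stop; property 3 then holds.

Otherwise put $\sigma=\delta/\Lambda_1^2$. There are at most $1/\sigma$ large types, so one of them has $|I_\theta|\ge\sigma p$ and $|U_\theta|\ge\sigma|U|$. Put $D_1=a_1+a_2$ and $D_2=a_3+a_4$. Then

$$\operatorname{dist}(s_i,v)\le D_1,\qquad\operatorname{dist}(v,t_i)\le D_2\qquad(i\in I_\theta,\ v\in U_\theta).$$

*Two switches.* Put $D^+=D+11\eta$, and take $\gamma$ from Lemma 3 with $M=\lceil D^+/\eta\rceil$. Let $m$ be the size of the network. Split each pair of $I_\theta$ into $n_0$ tokens, where $n_0$ is the least even number with $k=n_0|I_\theta|\ge2m/\gamma$. Distribute another $k$ tokens as evenly as possible over $U_\theta$. Each vertex receives at most $2k/|U_\theta|$ of them. In token units the capacities are $n_0c$.

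Apply Lemma 3 from the origins of the pair tokens to the vertex tokens, with $D_0=D_1+\eta$. If it returns a switch, shorten its two lists to an even size $k'\ge\gamma k/2\ge m$. Apply Lemma 3 again, from the surviving vertex tokens to the destinations of the surviving pair tokens, with $D_0=D_2+\eta$. The parameter $\kappa$ is chosen below.

*If either call returns a cut,* add it to $z$. Its lists have at least $\gamma^2k/2$ tokens. They therefore involve at least $\gamma^4\sigma^2p|U|/8$ combinations $(i,v)$. For each combination, the potential

$$\Phi=\sum_{i\in I}\sum_{v\in U}\big[(D^+-\operatorname{dist}(s_i,v))_++(D^+-\operatorname{dist}(v,t_i))_+\big]$$

loses at least $\eta$. This potential is a nonnegative integer, never increases, and is at most $2D^+p|U|$. Each cut thus multiplies it by at most $1-\eta\gamma^4\sigma^2/(16D^+)$.

The number of cuts is consequently at most a moderate number $R_0$ that does not depend on $\kappa$. Each cut costs at most $2pD^+/\kappa$ in the original units. Taking $\kappa=\lceil2R_0D^+/(\nu D)\rceil$ gives property 1.

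*If both calls return switches,* the final lists have equal size $k''\ge\gamma^2k/2$. Match their pair tokens to their vertex tokens uniformly at random. Submit the matching to both switches.

Let $Y$ be the fraction of matched couples that are bad for either switch, with $Y=0$ if a cut was returned. Then

$$\mathbb E\,Y\le\frac{2\cdot\gamma^4k^2/32}{(\gamma^2k/2)^2}=\frac14 .$$

So with probability at least $1/2$, either a cut is returned or at least $\gamma^2k/4$ pair tokens are accepted by both switches. If neither happens, start the next round.

In the second case, at least $\gamma^2|I_\theta|/8$ pairs have at least $\gamma^2n_0/8$ accepted tokens each. Divide the demand of each such pair equally among its accepted tokens. Send it through the first switch to the matched vertices, and through the second switch to its destination.

Each token carries at most $8/(\gamma^2n_0)$ units. Scaling the output of Lemma 3 therefore gives loads at most $16\kappa_1c/\gamma^2$. The cost per routed pair is at most $D_1+D_2+16\eta\le D+26\eta$. There are at most $8/(\gamma^2\sigma)$ such rounds, which gives property 2.

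Each round makes progress with probability at least $1/2$. Hence the number of rounds is moderate with high probability. □

**Lemma 5.** *Let there be $p\le N$ pairs and an integer $D\ge N^3$. Let $\epsilon=\Omega(\varepsilon)$, $\epsilon\le1$, and let $1/\nu$ be moderate. A fast algorithm returns an integer vector $z\ge0$ with $\langle c,z\rangle\le\nu pD$, a set of routed pairs, and a vector $g$ carrying them. Here $g\le Kc$ for a moderate $K$, and $\langle\ell,g\rangle$ is at most $(1+\epsilon)D$ per routed pair. Every unrouted pair has $\operatorname{dist}_{\ell+z}(s_i,t_i)>D$.*

**Proof.** Put

$$J=\lceil\log_2N\rceil+1,\qquad \eta=\Big\lfloor\frac{\epsilon D}{3J+26}\Big\rfloor,\qquad D_j=D+3\eta(J-j).$$

After phase $j$, each vertex will be a $D_j$-hub for at most $p2^{-j}$ unrouted pairs. This is trivial for $j=0$.

In phase $j+1$, apply Lemma 2 with threshold $D_{j+1}$ to the current lengths. Let $I_\omega$ consist of the unrouted pairs with

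$$\alpha_\omega(s_i)+\beta_\omega(t_i)\le D_{j+1}+3\eta=D_j .$$

The centre $o_\omega$ is a $D_j$-hub for all of them, so $|I_\omega|\le p2^{-j}$.

For each $\omega$ in turn, apply Lemma 4 to $\Gamma[V_\omega]$ and the pairs of $I_\omega$ that are still unrouted. Use threshold $D_{j+1}$, $\delta=1/(2\Lambda)$, and cut parameter $\nu/(2J\Lambda)$. Accumulate the cuts and the loads.

Suppose that afterwards $v$ is a $D_{j+1}$-hub for an unrouted pair $i$. The witnessing walk also had length at most $D_{j+1}$ at the start of the phase. So it lies in some $V_\omega$ with $i\in I_\omega$, and $i$ is one of the at most $\delta p2^{-j}$ pairs left for $v$ in that subnetwork. Since $v$ lies in at most $\Lambda$ sets, the invariant follows.

After phase $J$ the bound is below 1, so no unrouted pair has a route of length at most $D$.

In each phase, every link and every pair occurs in at most $\Lambda$ subproblems. This gives the bounds on time and loads. Since $D_j\le2D$, it also gives the bound on $\langle c,z\rangle$. The cost per routed pair is at most $D+(3J+26)\eta\le(1+\epsilon)D$. □

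## 6. The multiplicative weights method for finding equilibrium

We return to the demands $d_w$ and write $\mathcal D(t)=\sum_wd_wT_w(t)$. Throughout, $\epsilon\le1/7$ is a constant multiple of $\varepsilon$. The next lemma is our replacement for the all-or-nothing assignment.

**Lemma 6.** *Let the lengths $\ell$ be positive multiples of a unit that is at least $N^{-O(1)}$, and let $\Xi>0$. A fast algorithm returns one of the following:*

*(a) $z\ge0$ with $\langle c,z\rangle\le\epsilon\Xi$ and $\mathcal D(\ell+z)>\Xi$;*

*(b) $g$ carrying all the demands, with $g\le Kc$ for a moderate $K$ and $\langle\ell,g\rangle\le(1+\epsilon)^3\Xi$.*

**Proof.** Rescale $\ell$ and $\Xi$ so that the lengths are integers greater than $N^3$. Round the demands up to powers of $1+\epsilon$. This gives $O(\epsilon^{-1}\log N)$ groups of equal demands. Put $D_0=N^3$ and $D_j=\lfloor(1+\epsilon)D_{j-1}\rfloor$.

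We maintain lower bounds $L_w\le T_w(\ell+z)$, initially equal to $D_0$. At step $j\ge1$, return (a) if $\sum_wd_wL_w>\Xi$. Otherwise apply Lemma 5 with threshold $D_j$ to the unrouted pairs of each group in turn, measuring flow in units of that group's demand. Set $L_w=D_j$ for the pairs that remain unrouted. Return (b) when none remain.

There are at most $J'=O(\epsilon^{-1}\log N)$ steps. The cuts of one step cost at most $\nu(1+\epsilon)^2\sum_wd_wL_w\le4\nu\Xi$. So $\nu=\epsilon/(4J')$ suffices for (a).

A routed pair costs at most $(1+\epsilon)^3d_wL_w$. The numbers $L_w$ do not change during the last step, which gives the cost bound in (b). The loads come from a moderate number of calls to Lemma 5. □

**Lemma 7.** *In a stable dynamics model with capacities $c$ and free-flow times $\bar t$, let $B>0$ be a budget. A fast algorithm returns one of the following:*

- *loads $g$ carrying the demands, with $g\le(1+\epsilon)c$ and $\langle\bar t,g\rangle\le(1+\epsilon)B$;*
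- *times $t\ge\bar t$ with $\mathcal D(t)-\langle c,t-\bar t\rangle>B$.*

**Proof.** It suffices to obtain $1+O(\epsilon)$ in the first outcome and then divide $\epsilon$ by a constant. Put $a_e(g)=g_e/c_e$ and $a_0(g)=\langle\bar t,g\rangle/B$. Maintain weights on these constraints, initially equal, and let $q$ be their normalization to sum 1.

Put $\tilde q_0=q_0+\epsilon$. Increase each $q_e$ to the least $\tilde q_e$ for which

$$\ell_e=\tilde q_e/c_e+\tilde q_0\bar t_e/B$$

is a multiple of $\epsilon/\sum_ec_e$. Then $\tilde q_0+\sum_e\tilde q_e\le1+2\epsilon$. Apply Lemma 6 with $\Xi=(1+2\epsilon)/(1-\epsilon)$.

In case (a),

$$\mathcal D(\ell+z)>1+2\epsilon+\epsilon\Xi\ge\tilde q_0+\sum_e\tilde q_e+\langle c,z\rangle .$$

Multiplying by $B/\tilde q_0$ shows that $t=(B/\tilde q_0)(\ell+z)$ is the second outcome.

In case (b), $\sum_iq_ia_i(g)\le\langle\ell,g\rangle\le1+O(\epsilon)$. Moreover $a_e(g)\le K$ and $a_0(g)\le\langle\ell,g\rangle/\tilde q_0=O(1/\epsilon)$. Let $K'$ be a moderate bound on all the $a_i(g)$. Multiply weight $i$ by $1+\epsilon a_i(g)/K'$ and repeat.

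In each iteration the total weight grows by a factor at most $\exp(\epsilon(1+O(\epsilon))/K')$. Weight $i$ grows by a factor at least $(1+\epsilon)^{a_i(g)/K'}$. After $O(K'\epsilon^{-2}\log N)$ iterations, the average $\bar g$ of the returned loads therefore has $a_i(\bar g)\le1+O(\epsilon)$ for all $i$. It carries the demands. □

**Proof of Theorem 1.** Put $\epsilon=\varepsilon/7$ and $B_0=N^{-2c_0}$. For a link $e$ let $y_i=u_e(1+\epsilon)^{-i}$, and let $I$ be the first index with $y_I\le\epsilon N^{-3c_0-1}$.

Replace $e$ by parallel *lanes*. For each $i<I$ there is a lane of capacity $y_i-y_{i+1}$ and time $\tau_e(y_{i+1})$. One more lane has capacity $y_I$ and time $\tau_e(0)$. The resulting stable dynamics network is larger by a moderate factor and has no $K_h$ minor. By (2), its data are polynomially bounded.

Let $\underline\sigma_e(y)$ be the least cost of sending $y$ through these lanes. Its slope is at most $\tau_e(y)$, and for $y\ge y_I$ it is at least $\tau_e(y/(1+\epsilon))$. Hence

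$$\underline\sigma_e\le\sigma_e,\qquad \Psi\Big(\frac f{1+\epsilon}\Big)\le\frac{\sum_e\underline\sigma_e(f_e)+\epsilon B_0}{1+\epsilon}. \tag{6}$$

Consider the budgets $B_j=B_0(1+\epsilon)^j$, up to the first one exceeding $N^{2c_0+1}$. Every feasible flow costs less than the last budget. So if Lemma 7 returns times for that budget, weak duality proves infeasibility.

Otherwise note that the free-flow times have dual value at least $B_0$. Binary search then finds $j\ge1$ for which we have lane loads $g$ for the budget $B_j$, and lane times of dual value at least $B_{j-1}$.

Let $f_e$ be the sum of the loads on the lanes of $e$, and let $t_e$ be the least of their times. Then $f$ carries the demands, and shortest travel times are unchanged. Indexing the lanes of $e$ by $l$, we have

$$\sigma_e^*(t_e)\le\underline\sigma_e^*(t_e)=\sum_lc_l(t_e-\bar t_l)_+\le\sum_lc_l(t_l-\bar t_l).$$

Thus $-\Upsilon(t)\ge B_{j-1}$.

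On the other hand, $\sum_e\underline\sigma_e(f_e/(1+\epsilon))\le B_j$. By (6), $\Psi(f/(1+\epsilon)^2)\le B_j$. Since $\Psi$ is convex and nondecreasing, $\Psi(0)=0$, and $(1+\epsilon)^3\le1+\varepsilon$, we obtain

$$\Psi\Big(\frac f{1+\varepsilon}\Big)\le\frac{B_j}{1+\epsilon}=B_{j-1}\le-\Upsilon(t).$$

All the steps are fast, which gives the stated running time. □

## 7. Conclusion

Table 1 compares the bounds for a sparse network with $n$ nodes and $S$ origins, omitting logarithms. The constants $K_2,K_3,K_4$ are those of [1]. They depend on the data and may be of order $n$.

| Method | Problem | Network | Time |
|---|---|---|---|
| Frank–Wolfe [1] | Beckmann | arbitrary | $K_2Sn/\varepsilon$ |
| Mirror descent [1] | both models, mixtures | arbitrary | $K_3n/\varepsilon^2$ |
| Coordinate descent [1] | stable dynamics | arbitrary | $K_4Sn/\varepsilon$ |
| Chen–Graur–Sidford [5] | multicommodity flow | arbitrary | $Sn^{1+o(1)}/\varepsilon$ |
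| Theorem 1 | both models, mixtures | no $K_h$ minor | $(n+\lvert W\rvert)^{1+o(1)}(h/\varepsilon)^{O(1)}$ |

**Table 1**

For $h/\varepsilon=N^{o(1)}$, finding an equilibrium thus takes only $N^{o(1)}$ times as long as reading the network and the list of trips. The factor $N^{o(1)}$ in Theorem 1 comes only from the single-commodity flow solver.

The result has three limitations. First, we have not optimized the exponent of $h/\varepsilon$. The method is not proposed for practical use, and it gives no gain when $h$ is a substantial power of $n$. Second, the output $f$ dominates a feasible flow but need not satisfy flow conservation exactly. The routes are not listed, since listing one per pair can already take much more than $N$ operations. Third, the guarantee (3) is an aggregate one and does not bound the excess travel time of each individual driver.

## Appendix

The first lemma follows Thorup's divide-and-conquer along a path [8]. We prove it because we need the entire walk to lie in one set.

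**Lemma 8.** *Let $Q=(q_1,\dots,q_k)$ be a directed path of length at most $\eta\le D$ in $\Gamma[Y]$. One can construct sets, centres and labels as in Lemma 2 such that (b) holds for all walks in $\Gamma[Y]$ that meet $Q$. Each vertex lies in $O((D/\eta)\log N)$ sets. The time is $\tilde O(D/\eta)$ times the volume of $Y$.*

**Proof.** Set the lengths of the links of $Q$ to zero, and write $\operatorname{dist}_0$ for the resulting distances. They underestimate true distances by at most $\eta$. Put $D'=D+2\eta$.

We recursively process open index intervals $(l,r)$ with $r-l\ge2$. Each has a set $Y_{lr}$ and functions $F_l\ge F_r$ and $B_l\le B_r$ on that set. The initial interval is $(0,k+1)$, with set $Y$ and

$$F_0=B_{k+1}=D',\qquad F_{k+1}=B_0=0 .$$

Let $i=\lfloor(l+r)/2\rfloor$. In the union of $\Gamma[Y_{lr}]$ and the subpath $q_{l+1},\dots,q_{r-1}$, compute the distances $a(v)$ to $q_i$ and $b(v)$ from $q_i$. Let $F_i(v)$ be $a(v)$ clipped to $[F_r(v),F_l(v)]$. Let $B_i(v)$ be $b(v)$ clipped to $[B_l(v),B_r(v)]$.

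We have $F_i\ge\min(F_l,a)$, and $q_l$ precedes $q_i$ when $l\ge1$. By induction, $F_i(v)<D'$ implies $F_i(v)\ge\operatorname{dist}_0(v,q_i)$. The symmetric statement holds for $B_i$.

Output the set $Y_{lr}$ with centre $q_i$ and labels $\alpha=F_i+\eta$, $\beta=B_i+\eta$. A label is infinite when the corresponding function equals $D'$.

A child interval $(l',r')$, equal to $(l,i)$ or $(i,r)$, keeps the vertices $v\in Y_{lr}$ with

$$F_{l'}(v)-F_{r'}(v)>\eta\qquad\text{or}\qquad B_{r'}(v)-B_{l'}(v)>\eta .$$

The gaps of the two children are nonnegative and sum to the gap of the parent. So a vertex occurs in at most $2D'/\eta$ intervals on each level. This proves the bounds on overlap and time.

Now let $P$ be a walk from $s$ to $t$ of length at most $D$ that passes through $q_j$. Split it there into $P_1$ and $P_2$. Descend towards $j$ as long as the current set contains $P$. For each interval $(l,r)\ni j$ reached, including the first whose set fails to contain $P$, the following hold for $v\in P_1$ and $v'\in P_2$:

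$$F_r(v)\le\ell(P_1[v,q_j]),\qquad B_l(v')\le\ell(P_2[q_j,v']), \tag{7}$$

$$F(s)\le\ell(P_1[s,v])+F(v),\qquad B(t)\le B(v')+\ell(P_2[v',t]). \tag{8}$$

In (8), $F$ and $B$ may carry either index $l$ or $r$. Inequalities (7) follow by induction from $F_i\le\max(F_r,a)$ and $B_i\le\max(B_l,b)$. Inequalities (8) hold for constants and for distances in a graph containing $P$, and they are preserved by minima and maxima.

If the descent reaches $i=j$, then $F_i(s)\le\ell(P_1)$ and $B_i(t)\le\ell(P_2)$, which suffices.

Otherwise some interval $(l,r)$ drops a vertex $v$ of $P$. Suppose $v\in P_1$. Then $F_l(v)\le F_r(v)+\eta$. By (7) and (8),

$$F_l(s)\le\ell(P_1)+\eta<D',\qquad B_l(t)\le\ell(P_2).$$

In particular $l\ge1$, so $q_l$ is the centre of an ancestor whose set contains $P$. Its labels satisfy $\alpha(s)+\beta(t)\le\ell(P)+3\eta$. The case $v\in P_2$ is symmetric. □

The second lemma is a standard use of balanced trees; compare the implicit flows of [7].

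**Lemma 9.** *An acyclic integer flow between at most $k$ source tokens and $k$ sink tokens, in a network of size $m$, has a decomposition into unit paths for which each of the following takes time $\tilde O(m+k)$:*

- *finding the two ends of every path;*
- *computing the link loads for given path weights;*
- *computing the ordered product of vertex labels along every path, for labels in a monoid with constant-time multiplication.*

**Proof.** Process the vertices in a fixed topological order. At each vertex, concatenate in a fixed order the lists of tokens arriving on its links and the tokens starting there. Remove the required number of tokens from the front and pair them with the sink tokens at this vertex. Split the rest among the outgoing links according to their flows. This defines the same paths on every run.

Store the lists in balanced trees with subtree weight sums and deferred multiplication of all entries by a label. Each concatenation, split or multiplication takes $O(\log k)$ time, and there are $O(m+k)$ of them. □

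A unit weight on one path lists that path. For segments and for initial or final parts, give identity labels to the vertices outside the relevant range of potentials, and discard the loads outside that range.
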